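# Polynomial-Time Termination Certificates for Signed L1 and Related Nonconvex Problems with Randomly Perturbed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a derivative-free algorithm for minimizing $h(F(x)-b)$. Here $F$ and its Jacobian are Lipschitz, $b$ is a data vector, and the known Lipschitz function $h$ splits locally into a convex function of some residuals minus a convex function of the others. Examples include differences of $\ell_1$ norms and sums of nonconvex piecewise linear losses. The algorithm solves only convex subproblems and ends with a test. A point that passes the test nearly minimizes the objective over its entire trust region, which therefore contains a point that is $\epsilon$-stationary in both the directional and the Clarke sense. Finding such a near-minimizer is NP-hard in the worst case. Suppose, however, that the objective is bounded below and that the data in the concave part carry random noise, for instance Gaussian or uniform noise. We prove that the test is then passed with probability at least $1-\alpha$, at a cost polynomial in the dimensions, the problem constants, $1/\epsilon$, $1/\alpha$, and the inverse noise level. The number of evaluations of $F$ is of order $\epsilon^{-2}$ when the splitting is global and $\epsilon^{-3}$ otherwise. For a difference of $\ell_1$ norms of affine maps, under the same hypotheses, a variant finds an exact local minimizer by solving polynomially many linear programs. The main idea is to approach the given data along a time-reversed random walk.

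**Key words.** Composite Nonsmooth Optimization, Manifold Sampling, Smoothed Analysis, Derivative-Free Optimization

**AMS subject classifications.** 90C56, 90C26, 90C60, 49J52

## 1. Introduction.

We study how to stop with a guarantee when minimizing over $x\in\mathbb R^n$ the function

$$f(x;b)=h(F(x)-b). \tag{1.1}$$

The map $F:\mathbb R^n\to\mathbb R^r$ is available only through its values. The function $h$ is known, but it need not be smooth or convex. The data $b$ shift the first $p\ge1$ residuals, and we identify $\mathbb R^p$ with $\mathbb R^p\times\{0\}\subseteq\mathbb R^r$. The model case is the signed $\ell_1$ function

$$f(x;b)=\sum_{i>p}|F_i(x)|-\sum_{i\le p}|F_i(x)-b_i|. \tag{1.2}$$

**Assumption 1.** *Each $F_i$ has an $L_i$-Lipschitz gradient. The constants $L,G>0$ satisfy $\sum_iL_i\le L$ and $\|F(x)-F(y)\|_1\le G\|x-y\|$ for all $x,y$.*

Larson, Menickelly, and Wild [18] introduced manifold sampling for $h=\|\cdot\|_1$ and emphasized that their approach does not need $h$ to be convex. In [18, Section 4.3] they ask when a run can be stopped with the assurance that a nearby point has a short subgradient. Their answer requires all sampled manifolds to be active at one common point. They note that this condition is not easily checked and that it obstructs a complexity analysis. For convex $h$, other stationarity measures avoid the difficulty [6, 11]. For nonconvex $h$, exponentially many manifolds can meet a trust region, and the only descent direction may lie in one of them.

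We seek a strong form of the desired guarantee, namely a point $x$ and a radius $\Delta>0$ with

$$f(x;b)\le\min_{\|s\|\le\Delta}f(x+s;b)+\frac{\epsilon\Delta}{4}. \tag{1.3}$$

This inequality implies that some $y$ within $\Delta$ of $x$ has a Clarke subgradient of norm at most $\epsilon$ and no direction of descent steeper than $\epsilon$. Achieving (1.3) is NP-hard, even for (1.2) with affine $F$. We show that it becomes tractable when the data are noisy and $h$ has the following structure.

**Assumption 2.** *The function $h$ is 1-Lipschitz for $\|\cdot\|_1$. There is a $\kappa\in(0,\infty]$ such that at each $\bar z\in\mathbb R^r$ a splitting $(Q,h_+,h_-)$ is available. This means that $Q\subseteq\{1,\dots,p\}$; the functions $h_\pm:\mathbb R^r\to\mathbb R$ are convex and 1-Lipschitz for $\|\cdot\|_1$; $h_-$ depends only on the coordinates in $Q$, and $h_+$ only on the others; and*

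$$h(z)=h_+(z)-h_-(z)\qquad\text{whenever }\|z-\bar z\|_\infty\le\kappa .$$

**Assumption 3.** *The vector $b$ is random, while $F$, $h$, and the initial point $x^0$ are fixed. For constants $0<\sigma\le\Gamma<\infty$,*

$$d_{\rm TV}(b,\,b+v)\le\frac{\|v\|_1}{\sigma}\quad\text{for all }v\in\mathbb R^p,\qquad \mathbb E\Big[f(x^0;b)-\inf_xf(x;b)\Big]\le\Gamma,$$

*where $d_{\rm TV}$ is the total variation distance between laws.*

The first condition holds if the $b_i$ are independent with unimodal densities bounded by $1/\sigma$. Thus it covers arbitrary nominal data plus independent Gaussian noise of standard deviation $\sigma$, or uniform noise on an interval of length $\sigma$. The requirement $\sigma\le\Gamma$ can be met by enlarging $\Gamma$. Our algorithm sees one realization of $b$ and knows neither its mean nor its law. Its guarantee concerns that realization.

Section 2 gives examples and reviews earlier work. Section 3 states the algorithm, which we call *manifold tracking*. In Section 4 we prove that, under Assumptions 1–3 and for $\epsilon\le G$, it certifies (1.3) for some $\Delta\le\delta$ with probability at least $1-\alpha$. It uses

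$$O\!\left(n+\frac{\Gamma\,(nL+\Lambda)}{\alpha\epsilon^2}\right)\ \text{evaluations of }F,\qquad\text{where}\quad \Lambda=L+\frac\epsilon\delta+\frac{p^2G^2}{\alpha^2}\left(\frac1\sigma+\frac{G}{\kappa\epsilon}\right), \tag{1.4}$$

and polynomially many other operations. In Section 5 we obtain exact local minimizers for a class of piecewise linear problems that contains (1.2) with affine $F$. Under Assumption 3, this takes $O(p^3\Gamma/(\alpha^3\sigma))$ linear programs, whatever the dimension or the conditioning. Section 6 shows that both tasks are NP-hard for unperturbed data.

## 2. Background.

Norms without a subscript are Euclidean, $\mathcal B(x,\Delta)$ is a closed ball, and $t_+=\max\{t,0\}$. All constants hidden by $O(\cdot)$ are absolute. We count real arithmetic operations, evaluations of $F$, requests for a splitting, and values and subgradients of $h_\pm$. All selections are made by fixed measurable rules.

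### 2.1. Nonsmooth Optimization Preliminaries.

Under Assumptions 1 and 2, $f=f(\cdot\,;b)$ is Lipschitz and has directional derivatives $f'(y;d)$. Its Clarke subdifferential $\partial f(y)$ consists of the vectors $v$ with $\langle v,d\rangle\le f^\circ(y;d)$ for all $d$, where $f^\circ\ge f'$ is the Clarke derivative [5]. A point is *directionally stationary* if $f'(y;d)\ge0$ for all $d$. This implies Clarke stationarity, but the converse fails, as $-|y|$ shows at $y=0$. The following standard argument explains the use of (1.3).

**Lemma 1.** *Let Assumptions 1 and 2 hold. If (1.3) holds, then there are $y\in\mathcal B(x,\Delta)$ and $v\in\partial f(y)$ with $\|v\|\le\epsilon$ and $f'(y;d)\ge\langle v,d\rangle\ge-\epsilon\|d\|$ for all $d$.*

*Proof.* Let $y$ minimize $f(y)+\frac{\epsilon}{2\Delta}\|y-x\|^2$ over $\mathcal B(x,\Delta)$. Comparison with $x$ and (1.3) give $\|y-x\|^2\le\Delta^2/2$, so $y$ is an interior point. Hence $f'(y;d)\ge\langle v,d\rangle$ for $v=\frac\epsilon\Delta(x-y)$ and all $d$. This $v$ has norm at most $\epsilon$ and lies in $\partial f(y)$. ∎

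### 2.2. Manifolds of (1.1).

Two families satisfy Assumption 2.

*Global splittings.* If $h(z)=h_+(z_{p+1},\dots,z_r)-h_-(z_1,\dots,z_p)$ with $h_\pm$ convex and 1-Lipschitz for $\|\cdot\|_1$, then $\kappa=\infty$. The convex part receives no noise and may be arbitrarily degenerate. This family contains (1.2). With $F(x)=(x,x)$, it also contains every difference $g_1(x)-g_2(x-b)$ of convex 1-Lipschitz functions on $\mathbb R^n$.

*Piecewise linear losses.* Let $p=r$ and $h(z)=\sum_i\ell_i(z_i)$, where each $\ell_i$ is 1-Lipschitz and piecewise linear with breakpoints more than $2\kappa$ apart. The capped loss $\min\{|t|,1\}$ of robust fitting is an example. On $[\bar z_i-\kappa,\bar z_i+\kappa]$, the function $\ell_i$ has at most one breakpoint, so it agrees with a convex or a concave 1-Lipschitz function on $\mathbb R$. We let $Q$ collect the concave cases.

The manifolds of $h_+$ can be handled together by convex optimization. For those of $h_-$, we fix $\rho>0$ and compute

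$$D(z)=\sum_{i\in Q}\big[h_-(z+\rho e_i)+h_-(z-\rho e_i)-2h_-(z)\big]\ \ge 0. \tag{2.1}$$

This requires no evaluation of $F$. For (1.2) we have $D(z)=2\sum_{i\le p}(\rho-|z_i|)_+$. Thus a small $D(z)$ says that only one sign pattern of the concave residuals occurs near $z$.

Noise does not keep all local minimizers away from the concave kinks. Consider

$$\sum_{i=1}^n\big(|x_i+1|+|x_i-1|-|x_i-b_i|\big)-\Big|\sum_{i=1}^n2^{-i}x_i-b_{n+1}\Big|.$$

For every $b\in(-1,1)^{n+1}$, all points of $\{-1,1\}^n$ are local minimizers, and at one of them the last residual has magnitude at most $2^{-n}$. We must therefore control the particular point that the algorithm selects, although that point depends on $b$.

### 2.3. Related Work.

Manifold sampling has been extended to nonconvex piecewise linear $h$ [14] and to continuous selections [17, 19], with asymptotic guarantees. For convex $h$, derivative-free complexity bounds appear in [6, 11]. When $\kappa=\infty$, the bound (1.4) has the order $n\epsilon^{-2}$ obtained in [6] for $h=\|\cdot\|_1$ under a different stationarity measure. For nonconvex $h$, termination criteria follow from global minimization of a nonconvex model [8], which can be NP-hard.

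For general Lipschitz functions, a short convex combination of nearby subgradients can be found with polynomially many oracle calls [27]; see [15] for tight bounds. Getting near a single point with a short subgradient can take exponentially many calls [16]. Testing stationarity of piecewise affine functions is also hard [21, 25, 26], although it is tractable under a linear independence condition on the active kinks [13].

Our steps linearize the concave part, as in the DC algorithm [23]. Directional stationarity of cluster points can be obtained by enumerating nearly active pieces or by randomization [10, 12, 22]. These are statements about limits, whereas we bound the work needed to produce a certified point.

Our noise model is that of smoothed analysis [24], with a polynomial dependence on $1/\alpha$ as in [3]. The isolation lemma [20] and the winner gap bound [3] show that random costs separate a *global* optimum from its competitors. Theorem 6 below is a counterpart for a point reached by local descent. Smoothed analyses of local search, such as [2, 9], instead use union bounds over possible sequences of steps. Our argument borrows two further ideas. Random-walk perturbations have been used to limit changes of the leader in online prediction [7], and homotopies whose instances have a controlled distribution are used to solve polynomial systems [4]. We know of no earlier smoothed polynomial bound for achieving (1.3) or for finding a local minimizer of (1.2).

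## 3. Manifold Tracking Algorithm.

Suppose that the data perform a symmetric random walk while a descent method follows them. When the iterate is near a concave kink, a step of the walk lowers the objective in expectation. Descent steps also lower it. Since the objective is bounded below, the iterate is near a concave kink for only a small fraction of the time. We want the true data to occur at a typical time. We therefore choose that time at random and generate the walk backward from the true data.

### 3.1. Algorithmic Framework.

Fix $\rho,\theta>0$ and integers $K,M\ge1$, and set

$$U=\rho\{0,1,\dots,K-1\}^p,\qquad N=pK^2,\qquad R=pK\rho .$$

Note that $\|u\|_1\le R$ for $u\in U$. For $Q\subseteq\{1,\dots,p\}$, define a transition matrix $P_Q$ on $U$ as follows. From $u$, draw $i\in\{1,\dots,p\}$ and $\xi\in\{-1,1\}$ uniformly. Move to $u+\xi\rho e_i$ if $i\in Q$ and this point is in $U$, and otherwise stay at $u$. The matrix $P_Q$ is symmetric, so the uniform distribution is stationary.

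Only the concave coordinates walk, because moving a convex kink could raise the objective in expectation. Since $Q$ can change with the iterate, Algorithm 1 works in rounds, each with a fixed splitting. It calls a descent procedure STEP.

---

**Algorithm 1:** Manifold tracking.

1. Draw $u^*\in U$, $J\in\{1,\dots,M\}$, and $\tau\in\{0,\dots,N-1\}$ uniformly and independently
2. Set the *anchor* $a\leftarrow b-u^*$, and set $x\leftarrow x^0$
3. **for** $j=1,\dots,J$ **do**
4. &emsp;Obtain a splitting $(Q,h_+,h_-)$ at $F(x)-a$, and set $S\leftarrow0$
5. &emsp;**if** $j<J$: set $T\leftarrow N-1$, draw $u^0\in U$ uniformly, and draw $u^{t}\sim P_Q(u^{t-1},\cdot)$ for $t=1,\dots,T$
6. &emsp;**else**: set $T\leftarrow\tau$ and $u^\tau\leftarrow u^*$, and draw $u^{t-1}\sim P_Q(u^t,\cdot)$ for $t=\tau,\dots,1$
7. &emsp;**for** $t=0,\dots,T$ **do**
8. &emsp;&emsp;$c\leftarrow a+u^t$
9. &emsp;&emsp;**while** $S<K^2$ **do**
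10. &emsp;&emsp;&emsp;$x^-\leftarrow x$, then $x\leftarrow\mathrm{STEP}(x^-,c)$
11. &emsp;&emsp;&emsp;**if** $f(x;c)\le f(x^-;c)-\theta$ (*successful* call): $S\leftarrow S+1$; **else break**
12. **if** $S<K^2$ and $D(F(x)-b)\le\theta$: **return** $x$ as *certified*; **else** report failure

---

Each round has at most $K^2$ successful and $N$ unsuccessful calls. Hence every run has

$$\text{at most }MK^2\text{ successful calls and at most }(p+1)MK^2\text{ calls in all.} \tag{3.1}$$

A certified point is the output of an unsuccessful call made with $c=a+u^*=b$.

We require the following of STEP.

**Assumption 4.** *(i) The output of $\mathrm{STEP}(x,c)$ is determined by $x$, $c$, the current splitting, and the earlier calls. (ii) $f(\mathrm{STEP}(x,c);c)\le f(x;c)$. (iii) If $\kappa<\infty$, then $2K^2\rho\le\kappa$, an unsuccessful call returns $x$, and a successful call changes $F(x)$ by at most $\rho$ in $\|\cdot\|_\infty$.*

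### 3.2. Trust-Region Steps.

Given $\epsilon\in(0,G]$, $\delta>0$, and $\alpha\in(0,1)$, choose

$$\begin{gathered}K=\left\lceil\frac{320\,pG}{\alpha\epsilon}\right\rceil,\qquad \eta=\frac{\epsilon}{40L},\qquad \Delta=\min\left\{\delta,\ \eta,\ \frac{\alpha\sigma}{2pKG},\ \frac{\kappa}{2K^2G}\right\},\\ \rho=G\Delta,\qquad\theta=\frac{\epsilon\Delta}{20},\qquad M=\left\lceil\frac\Gamma R\right\rceil.\end{gathered} \tag{3.2}$$

Algorithm 2 stores an approximation $B\in\mathbb R^{n\times r}$ of $\nabla F$ and the point $\hat x$ at which it was built. With $z=F(x)-c$ and $w\in\partial h_-(z)$, it uses the convex model

$$m(s)=h_+(z+B^Ts)-h_-(z)-\langle w,B^Ts\rangle. \tag{3.3}$$

---

**Algorithm 2:** Derivative-free $\mathrm{STEP}(x,c)$.

1. **if** this is the first call or $\|x-\hat x\|>\eta$: set $\hat x\leftarrow x$ and build $B$ by forward differences at $x$ with increment $\eta/\sqrt n$
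2. Find $s\in\mathcal B(0,\Delta)$ with $m(s)\le\min_{\mathcal B(0,\Delta)}m+\theta$
3. **if** $m(s)>m(0)-2\theta$: **return** $x$
4. Evaluate $F(x+s)$
5. **if** $f(x+s;c)\le f(x;c)-\theta$: **return** $x+s$; **else return** $x$

---

Under Assumption 1 and (3.2), this procedure satisfies Assumption 4 by construction.

## 4. Analysis.

We first bound the probability of failure for any admissible STEP. We then show what a certified point satisfies.

### 4.1. Preliminaries.

The splitting chosen at the start of a round remains valid throughout that round.

**Lemma 2.** *Let Assumptions 2 and 4 hold. If $x$ is any iterate of a round, $u\in U$, and $\|v\|_\infty\le\rho$, then $h=h_+-h_-$ at $F(x)-a-u+v$.*

*Proof.* We may assume $\kappa<\infty$. If the round starts at $\bar x$, Assumption 4(iii) gives $\|F(x)-F(\bar x)\|_\infty\le K^2\rho$. The point in question is therefore within $K^2\rho+(K-1)\rho+\rho\le\kappa$ of $F(\bar x)-a$. ∎

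The quantity $D$ has two roles. First, it bounds the error from linearizing $h_-$ in all directions at once.

**Lemma 3.** *For any splitting, if $w\in\partial h_-(z)$ and $\|v\|_1\le\rho$, then*

$$0\le h_-(z+v)-h_-(z)-\langle w,v\rangle\le D(z).$$

*Proof.* The middle expression $\psi(v)$ is convex and nonnegative. Its maximum over the $\ell_1$ ball is attained at a vertex $\pm\rho e_i$, so it is at most $\psi(\rho e_i)+\psi(-\rho e_i)$ for some $i$. This sum is zero if $i\notin Q$. Otherwise it is one of the nonnegative terms of (2.1). ∎

Second, $D$ measures the expected decrease caused by the walk. The next lemma is a discrete relative of Tanaka's formula, with $D$ in the role of local time.

**Lemma 4.** *Let Assumptions 2 and 4 hold. Fix an iterate $x$ of a round and $u\in U$, and let $u'\sim P_Q(u,\cdot)$. Then*

$$\mathbb E f(x;a+u')\le f(x;a+u)-\frac{D(F(x)-a-u)}{2p}+\rho\,\beta(u),$$

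*where $\beta(u)=\mathbb P(u+\xi\rho e_i\notin U)$. The average of $\beta$ over $U$ is $1/K$.*

*Proof.* Put $z=F(x)-a-u$. Let $u''=u+\xi\rho e_i$ if $i\in Q$, and $u''=u$ otherwise. Since $h_+$ does not depend on the coordinates in $Q$, Lemma 2 gives

$$f(x;a+u'')=h_+(z)-h_-\big(z-(u''-u)\big).$$

Averaging over the $2p$ pairs $(i,\xi)$ yields $\mathbb Ef(x;a+u'')=f(x;a+u)-D(z)/(2p)$.

The points $u'$ and $u''$ differ only if $u+\xi\rho e_i\notin U$. In that case the two objective values differ by at most $\rho$. Finally, for each $(i,\xi)$, a fraction $1/K$ of the points $u\in U$ satisfy $u+\xi\rho e_i\notin U$. ∎

### 4.2. Analysis of Algorithm 1.

For a fixed anchor $a$, define the *free run* to start at $x^0$ and execute $M$ complete rounds, each generating its walk by Line 5. Let $S_j$ be the number of successful calls in round $j$. Let $D_{j,t}$ be the value of $D(F(x)-a-u^t)$ in round $j$ after the while loop at time $t$.

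**Lemma 5.** *Let Assumptions 2 and 4 hold. The free run satisfies*

$$\sum_{j=1}^M\mathbb E\left[\theta S_j+\frac1{2p}\sum_{t=0}^{N-1}D_{j,t}\right]\le f(x^0;a)-\inf_xf(x;a)+3MR. \tag{4.1}$$

*Proof.* The free run has finitely many outcomes, so all expectations exist. Condition on the rounds before round $j$. This fixes the starting point $y^{-1}$ and the splitting of round $j$. Extend its walk by one unused step to $u^N$, and put $c^t=a+u^t$.

Let $y^t$ be the iterate after the while loop at time $t$, and let $S_{j,t}$ count the successful calls in that loop. By Assumption 4(ii),

$$f(y^t;c^t)\le f(y^{t-1};c^t)-\theta S_{j,t}.$$

By Assumption 4(i), $y^t$ is determined by $u^0,\dots,u^t$. Given these points, $u^{t+1}$ has law $P_Q(u^t,\cdot)$. Since $u^t$ is uniform on $U$, Lemma 4 gives

$$\mathbb Ef(y^t;c^{t+1})\le\mathbb Ef(y^t;c^t)-\frac{\mathbb ED_{j,t}}{2p}+\frac\rho K.$$

Combine these inequalities and sum over $t=0,\dots,N-1$. Because $N\rho/K=R$,

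$$\begin{aligned}\mathbb E\left[\theta S_j+\frac1{2p}\sum_tD_{j,t}\right]&\le\mathbb E\big[f(y^{-1};c^0)-f(y^{N-1};c^N)\big]+R\\&\le\mathbb E\big[f(y^{-1};a)-f(y^{N-1};a)\big]+3R.\end{aligned}$$

The last step uses $|f(y;a+u)-f(y;a)|\le\|u\|_1\le R$. Round $j+1$ starts at $y^{N-1}$, so removing the conditioning and summing over $j$ proves (4.1). ∎

We now transfer this time average to the one instance that we wish to solve.

**Theorem 6.** *Let Assumptions 2–4 hold, and let $M\ge\Gamma/R$. The probability, over $b$ and the internal random choices, that Algorithm 1 reports failure is at most*

$$\frac{8p\rho}{K\theta}+\frac{pK\rho}{\sigma}. \tag{4.2}$$

*Proof.* After Line 2, the data enter only through $a$ and $u^*$, since $b=a+u^*$. Consider a *comparison experiment* in which $a$ has the law of $b$ and is independent of all the algorithm's random choices. In this experiment, Lines 3–12 are executed for the data $a+u^*$.

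Conditional on $u^*$, the anchor has the law of $b-u^*$ in the actual experiment and the law of $b$ in the comparison experiment. By Assumption 3, the two joint laws of $(a,u^*)$ are within $R/\sigma$ in total variation. The same randomized procedure is applied to this pair in both experiments. Hence their failure probabilities differ by at most $R/\sigma=pK\rho/\sigma$.

In the comparison experiment, condition on $a$, $J$, $\tau$, and the first $J-1$ rounds. These are jointly independent of $u^*$, and they determine the set $Q$ of round $J$. Thus Line 6 produces a given path $(u^0,\dots,u^\tau)$ with probability

$$\frac1{|U|}\prod_{t=1}^\tau P_Q(u^t,u^{t-1})=\frac1{|U|}\prod_{t=1}^\tau P_Q(u^{t-1},u^t).$$

This is also the probability that Line 5 begins with that path. The comparison experiment therefore has the law of a free run that is stopped at an independent, uniformly distributed pair $(J,\tau)$.

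For this free run, define

$$Z=\theta S_J+\frac{K^2}{2}D_{J,\tau}\ge0 .$$

Since $K^2/(2N)=1/(2p)$, the conditional expectation of $Z$ given $a$ is the left side of (4.1) divided by $M$. Averaging over $a$ and using Assumption 3, we obtain

$$\mathbb EZ\le\Gamma/M+3R\le4R.$$

Failure implies $S_J=K^2$ or $D_{J,\tau}>\theta$. In either case $Z\ge K^2\theta/2$. By Markov's inequality, the comparison experiment fails with probability at most $8R/(K^2\theta)=8p\rho/(K\theta)$. ∎

This proof uses neither the smoothness of $F$ nor any bound on the number of manifolds.

### 4.3. Termination Certificates.

It remains to show that the model (3.3) is accurate from both sides when $D$ is small.

**Lemma 7.** *Let Assumptions 1 and 2 hold, and run Algorithm 1 with Algorithm 2 and the parameters (3.2). In every call, $m(0)=f(x;c)$ and*

$$m(s)-\theta-D(F(x)-c)\le f(x+s;c)\le m(s)+\theta\qquad\text{for all }\|s\|\le\Delta. \tag{4.3}$$

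*In particular, every call that reaches Line 4 of Algorithm 2 is successful.*

*Proof.* Let $B_i$ be column $i$ of $B$. Each of its entries has forward-difference error at most $L_i\eta/(2\sqrt n)$, so $\|B_i-\nabla F_i(\hat x)\|\le L_i\eta/2$. Since $\|x-\hat x\|\le\eta$, we have $\|B_i-\nabla F_i(x)\|\le3L_i\eta/2$. For $v=F(x+s)-F(x)$, it follows that

$$\|v-B^Ts\|_1\le\tfrac12L\Delta^2+\tfrac32L\eta\Delta\le2L\eta\Delta=\theta,\qquad\|v\|_1\le G\Delta=\rho .$$

Define $\phi(v')=h_+(z+v')-h_-(z)-\langle w,v'\rangle$, so that $m(s)=\phi(B^Ts)$. The vector $w$ is supported on $Q$ and has $\|w\|_\infty\le1$, while $h_+$ depends only on the other coordinates. Hence $\phi$ is 1-Lipschitz for $\|\cdot\|_1$, and $|\phi(v)-m(s)|\le\theta$.

Lemmas 2 and 3 give $\phi(0)=f(x;c)$ and

$$\phi(v)-D(z)\le f(x+s;c)\le\phi(v).$$

This proves (4.3). If $m(s)\le m(0)-2\theta$, then (4.3) gives $f(x+s;c)\le f(x;c)-\theta$. ∎

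We can now state the main result.

**Theorem 8.** *Let Assumptions 1–3 hold, and let $\epsilon\in(0,G]$, $\delta>0$, and $\alpha\in(0,1)$. Run Algorithm 1 with Algorithm 2 and the parameters (3.2), and define $\Lambda$ by (1.4). Then $\Delta\le\delta$, $1/\Delta=O(\Lambda/\epsilon)$, and the following hold.*

*(a) For every realization of $b$, a certified point $x$ satisfies (1.3). Hence some $y\in\mathcal B(x,\delta)$ has $\operatorname{dist}(0,\partial f(y))\le\epsilon$ and $f'(y;d)\ge-\epsilon\|d\|$ for all $d$.*

*(b) A certified point is returned with probability at least $1-\alpha$.*

*(c) Every run uses at most*

$$O\!\left(n+\frac{\Gamma(nL+\Lambda)}{\alpha\epsilon^2}\right)\ \textit{evaluations of }F\quad\textit{and}\quad O\!\left(\frac{p\,\Gamma\Lambda}{\alpha\epsilon^2}\right)\ \textit{convex subproblems}.$$

*Each subproblem can be solved to the required accuracy with $O(G^2/\epsilon^2)$ values and subgradients of $h_+$ and products with $B$ and $B^T$.*

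*Proof.* Since $\epsilon\le G$, we have $K\le321\,pG/(\alpha\epsilon)$. Substituting this into (3.2) gives $1/\Delta=O(\Lambda/\epsilon)$.

(a) The last call is unsuccessful and has $c=b$. By Lemma 7, it ends at Line 3 of Algorithm 2. Together with Line 2, this gives $\min_{\mathcal B(0,\Delta)}m>m(0)-3\theta$. Since $D(F(x)-b)\le\theta$, inequality (4.3) yields

$$f(x+s;b)\ge m(s)-2\theta\ge f(x;b)-5\theta=f(x;b)-\epsilon\Delta/4$$

for all $\|s\|\le\Delta$. Now apply Lemma 1.

(b) The first term of (4.2) equals $160\,pG/(K\epsilon)\le\alpha/2$. The second equals $pKG\Delta/\sigma\le\alpha/2$.

(c) Since $R\le\sigma\le\Gamma$, we have $M\le2\Gamma/R$. Thus

$$MK^2\le\frac{2\Gamma K}{pG\Delta}\le\frac{642\,\Gamma}{\alpha\epsilon\Delta}=O\!\left(\frac{\Gamma\Lambda}{\alpha\epsilon^2}\right).$$

The bound on subproblems follows from (3.1). Apart from $F(x^0)$, there is one evaluation per successful call and there are $n$ per construction of $B$. The iterate travels a total distance of at most $MK^2\Delta\le642\,\Gamma/(\alpha\epsilon)$, and it travels more than $\eta$ between consecutive constructions. So $B$ is built $O(1+\Gamma L/(\alpha\epsilon^2))$ times.

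Finally, $\|B^Ts\|_1\le(G+L\eta/2)\|s\|\le2G\|s\|$, so $m$ is convex and $2G$-Lipschitz. The projected subgradient method minimizes such a function over $\mathcal B(0,\Delta)$ to accuracy $\theta$ in $O((G\Delta/\theta)^2)=O(G^2/\epsilon^2)$ iterations. ∎

Failure is always detected, so $\alpha$ need not be chosen in advance. If we run the algorithm with $\alpha=2^{-1},2^{-2},\dots$ until it succeeds, the first $k$ runs all fail with probability at most $2^{-k}$. This procedure terminates almost surely, and its output is always correct.

## 5. Manifold Tracking as an Exact Algorithm.

For piecewise linear problems with a global splitting, Theorem 6 can remove the tolerance altogether. Let $F$ be affine, and let

$$h(z)=h_+(z)-h_-(z),\qquad h_-(z)=\max_{w\in W}\ell_w(z),\qquad\ell_w(z)=\langle w,z\rangle+\gamma_w. \tag{5.1}$$

Here $W\subseteq\{-1,0,1\}^p$ is any nonempty set of sign patterns and $\gamma_w\in\mathbb R$. The function $h_+$ is convex, piecewise linear, 1-Lipschitz for $\|\cdot\|_1$, and depends only on $z_{p+1},\dots,z_r$. Assumption 2 holds with $Q=\{1,\dots,p\}$ and $\kappa=\infty$.

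We assume that $h_+$ is given by a linear programming formulation and that a maximizing pattern in (5.1) can be computed. For example, $h_-$ can be the $\ell_1$ norm, the $\ell_\infty$ norm, or the sum of the $k$ largest magnitudes.

---

**Algorithm 3:** Linear programming $\mathrm{STEP}(x,c)$.

1. Choose $w\in W$ maximizing $\ell_w(F(x)-c)$
2. **return** a minimizer over $\mathbb R^n$ of $\Phi(y)=h_+(F(y))-\ell_w(F(y)-c)$

---

**Theorem 9.** *Let $F$ be affine, let $h$ be as in (5.1), let Assumption 3 hold, and let $\alpha\in(0,1)$. Run Algorithm 1 with Algorithm 3 and*

$$K=\left\lceil\frac{32p}\alpha\right\rceil,\qquad\rho=\frac{\alpha\sigma}{2pK},\qquad\theta=\frac\rho2,\qquad M=\left\lceil\frac{2\Gamma}{\alpha\sigma}\right\rceil.$$

*Every run solves $O(p^3\Gamma/(\alpha^3\sigma))$ linear programs. A certified point is returned with probability at least $1-\alpha$, and every certified point is an exact local minimizer of $f(\cdot\,;b)$.*

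*Proof.* By Assumption 3, the objective is bounded below for some data. Since $h$ is Lipschitz, it is bounded below for all data. The convex piecewise linear function $\Phi$ majorizes $f(\cdot\,;c)$, so it attains its minimum at some $y$. Put $z=F(y)-c$ and $\zeta=h_-(z)-\ell_w(z)\ge0$. Then

$$f(y;c)=\Phi(y)-\zeta\le\Phi(x)-\zeta=f(x;c)-\zeta. \tag{5.2}$$

Thus Assumption 4 holds. We have $M\ge\Gamma/R$, and both terms of (4.2) are at most $\alpha/2$. The probability bound follows from Theorem 6, and the count of linear programs follows from (3.1).

Now let $y$ be certified, and let $w,z,\zeta$ belong to the last call, in which $c=b$. That call was unsuccessful, so (5.2) gives $\zeta<\rho/2$. Also $D(z)\le\rho/2$. Given $w'\in W$ with $w'\ne w$, choose $i$ and $\xi\in\{-1,1\}$ such that $\xi(w'_i-w_i)\ge1$. Then

$$\begin{aligned}D(z)&\ge\ell_{w'}(z+\xi\rho e_i)+\ell_w(z-\xi\rho e_i)-2h_-(z)\\&\ge\ell_{w'}(z)-h_-(z)-\zeta+\rho.\end{aligned}$$

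Hence $\ell_{w'}(z)<h_-(z)$, and $w$ is the only pattern active at $z$. It follows that $f(\cdot\,;b)=\Phi$ near $y$. Since $y$ minimizes $\Phi$, it is a local minimizer of $f(\cdot\,;b)$. ∎

## 6. Hardness for Unperturbed Data.

The noise in Theorems 8 and 9 cannot be dropped unless NP-hard problems have polynomial-time randomized algorithms. Results of this kind are known for related problems [1, 21, 25]. We include a short reduction for the two tasks considered here.

**Proposition 10.** *Consider (1.2) with $b=0$, affine $F$, and $f$ bounded below. Each of the following tasks is NP-hard, even when $G$ and $f(0)-\inf f$ are polynomially bounded in the input size:*

*(a) finding a local minimizer;*

*(b) finding $x$ and $\Delta\in(0,1]$ that satisfy (1.3) with $\epsilon=1/n$.*

*Proof.* Take a graph on $\{1,\dots,n-1\}$ with edge set $E$ and an integer $1\le k\le|E|$. Deciding whether it has a cut with at least $k$ edges is NP-complete. Define

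$$\nu(x)=|x_n|+\sum_{i<n}(|x_i|-|x_n|)_+,\qquad\varphi(x)=(2k-1)\,\nu(x)-\sum_{ij\in E}|x_i-x_j|,$$

$$f(x)=\varphi(x)+2|E|\sum_{i<n}(|x_i|-1)_+ .$$

The identity $(|s|-|t|)_+=\frac12|s+t|+\frac12|s-t|-|t|$ puts $f$ in the form (1.2), with polynomially bounded coefficients. Moreover, $f(0)=0$, $f\ge-2|E|$, and $\nu(x)\ge\|x\|_\infty$.

Suppose that every cut has at most $k-1$ edges. A convex function attains its maximum over a cube at a vertex, so $\sum_{ij\in E}|x_i-x_j|\le2(k-1)\|x\|_\infty$. Hence $\varphi(x)\ge\|x\|_\infty\ge\|x\|/\sqrt n$. Since $\varphi$ is positively homogeneous and the penalty is nondecreasing along rays,

$$f(x)-f(tx)\ge(1-t)\|x\|/\sqrt n\qquad(0\le t\le1).$$

Thus $0$ is the only local minimizer. Also, (1.3) forces $\min\{\|x\|,\Delta\}/\sqrt n\le\Delta/(4n)$, and therefore

$$\|x\|\le\Delta/2\quad\text{and}\quad f(x)\ge0. \tag{6.1}$$

Suppose instead that some cut has at least $k$ edges. Then some $d\in\{-1,1\}^n$ satisfies $f(td)\le-t$ for $0\le t\le1$, so $0$ is not a local minimizer. If (6.1) holds, then $\mathcal B(x,\Delta)$ contains $\Delta d/(2\sqrt n)$. The value of $f$ there is at most $f(x)-\Delta/(2\sqrt n)$, which contradicts (1.3).

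We can therefore decide the cut problem by testing whether $x=0$ in (a), or whether (6.1) holds in (b). ∎

## 7. Discussion.

The certificate of [18, Lemma 9] needs a condition on how the sampled manifolds meet. We replace that condition by the computable inequality $D(F(x)-b)\le\theta$. The same quantity $D$ bounds the error of the convex model and measures the decrease obtained from moving the data. Under Assumptions 2 and 3, the algorithm can therefore arrange for the inequality to hold at the true data with high probability.

Our results concern Algorithm 1 above and not the original manifold sampling method. In particular, our subproblems are convex but nonsmooth, whereas those of [18] are smooth. The probability in Theorems 8 and 9 includes the randomness of $b$, so repetition with fixed parameters need not help on an exceptional instance. We have not optimized the constants or the powers of $p$ and $1/\alpha$, and we report no numerical experiments.

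Three questions remain open here. The first is whether the order $\epsilon^{-2}$ can be attained when $\kappa<\infty$. The second is whether descent on the noisy data alone, without the walk, also has a smoothed polynomial bound. The third concerns quantiles and nested absolute values. For these outer functions, convex and concave kinks can meet in the same coordinates, and Assumption 2 can fail.
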